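\documentclass{amsart}
\usepackage{amssymb,natbib,url}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cvd}{\Rightarrow}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem*{assumption}{Assumption}

\title[The central limit theorem of waste-free SMC]{Necessary and sufficient
conditions for the central limit theorem of waste-free sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Waste-free sequential Monte Carlo (SMC) runs $M$ Markov chains of length $P$ at
each iteration and keeps all their states as particles. Dau and Chopin proved
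that its estimates are asymptotically normal as $P\to\infty$ when the kernels
are uniformly ergodic, the weights and test functions are bounded, and $M$ grows
at most polynomially. We replace these hypotheses by a necessary and sufficient
condition, valid for all irreducible kernels. For bounded weights, the central
limit theorem holds for every choice of $M$ if and only if one stationary chain
of the current kernel satisfies a central limit theorem with convergence of the
variance. This covers geometrically ergodic kernels, and for a reversible kernel
it means only that the asymptotic variance is finite. We obtain a similar
characterisation for normalising constants. For unbounded weights, we determine
exactly how fast $M$ may grow under given moment assumptions. With a spectral
gap, weights in $L^q$ and an integrand in $L^2$, the range is
$M=\bigO(P^{2q-1})$.
\end{abstract}

\maketitle

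\section{Introduction}

\subsection{Background}

An SMC sampler \citep{DDJ} approximates a sequence of distributions, and their
normalising constants, by reweighting, resampling and moving a population of
particles. In the waste-free version of \citet{DC}, each iteration resamples $M$
particles, grows from each of them an MCMC (Markov chain Monte Carlo) chain of
length $P$, and takes all $N=MP$ states as the next population.

The main result of \citet[Theorem 1]{DC} is a central limit theorem (CLT) as
$P\to\infty$. The limiting variance is that of a single stationary chain of the
current kernel, so the errors of earlier iterations vanish from the limit. This
is what justifies error bars computed from one run. The theorem assumes that all
kernels are uniformly ergodic, that the weights and the test function are
bounded, and that $M=\bigO(P^\alpha)$ for some $\alpha$. Its companion for
normalising constants (their Theorem 2) also requires $\alpha<1$.

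\subsection{Motivation and plan}

These hypotheses exclude common uses of the algorithm. Random walk Metropolis is
not uniformly ergodic for a positive density on $\R^d$ \citep{MengTw}, posterior
means involve unbounded functions, and parallel hardware favours large values of
$M$. The extension to geometrically ergodic kernels is listed as open in
\citet{DC}.

We determine when the CLT holds. After fixing notation in
Section~\ref{sec:frame}, we state three theorems in Section~\ref{sec:theory}.
\begin{itemize}
\item Theorem~\ref{thm:main} gives a necessary and sufficient condition for the
CLT to hold for every sequence $M=M(P)$. It assumes no rate of mixing and no
boundedness. When the earlier weights are bounded, the condition involves the
current kernel only.
\item Theorem~\ref{thm:norm} does the same for normalising constants. In
particular, the restriction $\alpha<1$ is unnecessary.
\item Theorem~\ref{thm:sharp} shows that unbounded weights do limit the growth
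of $M$, even for perfectly mixing kernels, and gives the exact limit.
\end{itemize}
Section~\ref{sec:prac} draws practical consequences, including a confidence
interval that is asymptotically exact for any $M\geq2$. All proofs are in the
appendix.

The proof of \citet{DC} couples all $M$ chains with stationary ones, which
requires a mixing rate and a union bound over the chains. We use instead the
fact that each chain is exactly stationary once the law of the algorithm is
weighted by the estimate of the normalising constant. Since this estimate is
consistent, moment bounds for one stationary chain transfer to the particle
system with no loss in $M$.

\subsection{Related work}

To our knowledge, the theorems of \citet{DC} are still the most general
long-chain CLTs for this algorithm. The closest later work is \citet{LCV}, who
prove finite-sample error bounds for reversible kernels with a spectral gap and
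square-integrable weights. Their bounds are explicit in the number of iterations
and do not follow from our results. They do not identify a limit law, and the
CLT quoted in that paper is the uniformly ergodic one. A recent preprint
\citep{Dense} compares waste-free SMC, for fixed $M$, with other estimators
under dense annealing schedules. \citet{FDJ} prove a CLT for the related
sequential MCMC algorithms, under uniform ergodicity and bounded weights. For
fixed $P$, the standard theory of SMC applies \citep{DM,Chopin,DoucM}.

For a single chain, we rely on the CLTs of \citet{KV} and \citet{MW}. The
relation between the CLT and convergence of the variance is studied by
\citet{HR} and \citet{BRZ}.

Several of our tools are classical. The unbiasedness identity and the
telescoping decomposition of the error are those of \citet{DM}.
Lemma~\ref{lem:forget} is in the spirit of the conditional CLTs of
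\citet{DedM} and \citet{WW}. The use of the Wasserstein distance to compare
normalised sums uniformly in the number of terms goes back to \citet{Mallows}
and \citet{BF}.

\section{Framework}
\label{sec:frame}

\subsection{Notations}

Let $K$ be a Markov kernel with invariant distribution $\pi$ on a measurable
space $(\mathcal X,\mathbb X)$. We write $\norm{\cdot}_a$ for the norm of
$L^a(\pi)$, when $\pi$ is clear from the context, and $L^a_0(\pi)$ for the
subspace of centred functions. Let $(Y_p)_{p\geq1}$ be a stationary chain with
kernel $K$, and let $\E_x$ denote expectation for the chain started at $Y_1=x$.
For $f\in L^1(\pi)$, set
\[
\xi_P(f):=\frac1{\sqrt P}\sum_{p=1}^Pf(Y_p),\qquad
v_P(K,f):=\Var\,\xi_P(f)\in[0,\infty],
\]
and $v_\infty(K,f):=\lim_Pv_P(K,f)$ when this limit exists. The symbol $\cvd$
denotes convergence in distribution, and $\N(0,0)$ is the point mass at zero.

\subsection{The waste-free sampler}

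Let $\pi_{-1}=\nu$ be a probability measure. For $t\geq0$, let $G_t\geq0$ be a
weight function with $\ell_t:=\pi_{t-1}(G_t)\in(0,\infty)$, and define
\[
\bar G_t:=G_t/\ell_t,\qquad
\pi_t(\mathrm dx):=\bar G_t(x)\pi_{t-1}(\mathrm dx),\qquad
L_t:=\ell_0\cdots\ell_t.
\]
For $t\geq1$, the kernel $K_t$ (denoted by $M_t$ in \citealp{DC}) leaves
$\pi_{t-1}$ invariant. We put $K_0(x,\cdot):=\nu$ and
$A_{t,P}:=P^{-1}\sum_{p=0}^{P-1}K_t^p$.

The algorithm starts from $\pi^N_{-1}:=\nu$. Let $\F_{t-1}$ be the
$\sigma$-field generated by the iterations before $t$. Given $\F_{t-1}$,
iteration $t$ draws $M$ independent chains $(X_t^{m,p})_{1\leq p\leq P}$ with
initial distribution $\pi^N_{t-1}$ and kernel $K_t$. It returns
\[
\eta_t^N:=\frac1N\sum_{m,p}\delta_{X_t^{m,p}},\qquad
\pi_t^N(\varphi):=\frac{\eta_t^N(G_t\varphi)}{\eta_t^N(G_t)},\qquad
L_t^N:=\prod_{s=0}^t\eta_s^N(G_s).
\]
This is Algorithm 2 of \citet{DC}, with multinomial resampling. If
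$\eta^N_t(G_t)=0$, we set $\pi_t^N:=\pi_t$. The probability of this event tends
to zero (Lemma~\ref{lem:transfer}), so conventions made on it do not affect any
limit.

\section{Asymptotic normality as $P\to\infty$}
\label{sec:theory}

Throughout this section $t$ is fixed, $P\to\infty$, and $M=M(P)$ is a sequence
of positive integers.

\subsection{Assumptions}

The following assumption is in force in the rest of the paper.

\begin{assumption}[E]
For each $s$, as $n\to\infty$,
\[
\delta_s(n):=\sup_{\norm h_\infty\leq1}
\norm{A_{s,n}h-\pi_{s-1}(h)}_{L^1(\pi_{s-1})}\to0.
\]
\end{assumption}

No rate is required. If $\mathbb X$ is countably generated, (E) holds for all
irreducible kernels, periodic or not, because $A_{s,n}(x,\cdot)\to\pi_{s-1}$ in
total variation for almost every $x$ \citep[Theorem 13.3.4]{MT}.

Two stronger conditions, each of which implies (E), appear in some statements.
We use \emph{geometric ergodicity} only through its consequence \citep{NT} that,
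for some $C<\infty$ and $\rho<1$,
\begin{equation}\label{eq:geo}
\sup_{\norm h_\infty\leq1}\norm{K^nh-\pi(h)}_1\leq C\rho^n.
\end{equation}

\begin{assumption}[S]
For each $s$ there are $C_s<\infty$ and $\rho_s<1$ such that
$\norm{K_s^nh}_2\leq C_s\rho_s^n\norm h_2$ for all $n$ and all
$h\in L^2_0(\pi_{s-1})$.
\end{assumption}

This spectral gap condition holds for uniformly ergodic kernels, and for
reversible geometrically ergodic ones \citep{RR,RT}.

\begin{defi}
A function $f\in L^1_0(\pi)$ is \emph{regular} for $K$, with variance
$\sigma^2\in[0,\infty)$, if $\xi_P(f)\cvd\N(0,\sigma^2)$ and
$v_P(K,f)\to\sigma^2$.
\end{defi}

\subsection{Central limit theorems}

For $f\in L^1_0(\pi_{t-1})$, we study the statement
\begin{equation}\label{eq:clt}
\sqrt N\,\eta_t^N(f)\cvd\N(0,\sigma^2).
\end{equation}
It contains both parts of Theorem 1 of \citet{DC}. With
$f=\varphi-\pi_{t-1}(\varphi)$, it is the CLT for the unweighted particles. With
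$\varphi\in L^1(\pi_t)$ and $f=\bar G_t(\varphi-\pi_t(\varphi))$, it is
equivalent to
\[
\sqrt N\left(\pi_t^N(\varphi)-\pi_t(\varphi)\right)\cvd\N(0,\sigma^2),
\]
because $\eta_t^N(\bar G_t)\to1$ in probability (Lemma~\ref{lem:transfer}).

To measure the influence of earlier iterations, we propagate a function
$f\in L^1(\pi_{t-1})$ backwards,
\begin{equation}\label{eq:back}
f_{t,P}:=f,\qquad f_{s-1,P}:=\bar G_{s-1}\,A_{s,P}f_{s,P},\quad 1\leq s\leq t,
\end{equation}
and define the \emph{inherited variance}
\[
R_{t,P}(f):=\sum_{s=0}^{t-1}v_P(K_s,f_{s,P})\in[0,\infty].
\]
This quantity is deterministic and does not involve $M$.

\begin{thm}\label{thm:main}
Let $f\in L^1_0(\pi_{t-1})$ and $\sigma^2\in[0,\infty)$.
\begin{enumerate}
\item[(a)] The limit \eqref{eq:clt} holds for every bounded sequence $M(P)$ if
and only if the stationary chain with kernel $K_t$ satisfies
$\xi_P(f)\cvd\N(0,\sigma^2)$.
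\item[(b)] It holds for every sequence $M(P)$ if and only if $f$ is regular for
$K_t$ with variance $\sigma^2$ and $R_{t,P}(f)\to0$.
\item[(c)] If $G_0,\ldots,G_{t-1}$ are bounded, regularity implies
$R_{t,P}(f)\to0$. In this case \eqref{eq:clt} holds for every sequence $M(P)$ if
and only if $f$ is regular for $K_t$ with variance $\sigma^2$.
\end{enumerate}
\end{thm}

Convergence for every sequence $M(P)$ is the same as convergence uniformly in
$M$. Part (c) shows that the earlier kernels may mix arbitrarily slowly without
leaving a trace in the limit.

The conditions in (a) and (c) are different. Let all targets equal
$\mu\otimes\mu$, where $\mu$ is a distribution on $\R$ with finite mean and
infinite variance. Let $K_1$ move $(x,y)$ to $(y,z)$ with $z\sim\mu$, and let
$f(x,y)=x-y$. The sum in $\xi_P(f)$ telescopes, so $\xi_P(f)\cvd\N(0,0)$, while
$v_P(K_1,f)=\infty$. Thus \eqref{eq:clt} holds for bounded $M$ but not for all
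$M$.

We now turn to the normalising constants.

\begin{thm}\label{thm:norm}
Let $\sigma_0^2,\ldots,\sigma_t^2\in[0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every sequence $M(P)$ and every $s\leq t$,
\begin{equation}\label{eq:cltL}
\sqrt N\left(\log L_s^N-\log L_s\right)\cvd
\N\left(0,\sigma_0^2+\cdots+\sigma_s^2\right).
\end{equation}
\item[(ii)] For every $s\leq t$, the function $\bar G_s-1$ is regular for $K_s$
with variance $\sigma_s^2$, and $R_{s,P}(\bar G_s-1)\to0$.
\end{enumerate}
If $G_0,\ldots,G_{t-1}$ are bounded, the condition on $R_{s,P}$ may be dropped.
\end{thm}

With bounded weights, any Markov chain CLT that includes convergence of the
variance therefore gives a CLT for waste-free SMC.

\begin{cor}\label{cor:cases}
Let $G_0,\ldots,G_{t-1}$ be bounded. Then \eqref{eq:clt} holds for every
sequence $M(P)$, with $\sigma^2=v_\infty(K_t,f)$, in each of the following
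cases:
\begin{enumerate}
\item[(a)] $K_t$ is reversible, $f\in L^2_0(\pi_{t-1})$ and
$v_\infty(K_t,f)<\infty$;
\item[(b)] $K_t$ is geometrically ergodic and $f\in L^r_0(\pi_{t-1})$ for some
$r>2$;
\item[(c)] $f\in L^2_0(\pi_{t-1})$ and
$\sum_{n\geq1}n^{-3/2}\norm{\sum_{p<n}K_t^pf}_2<\infty$.
\end{enumerate}
For reversible $K_t$, the conditions on $f$ in (a) are also necessary. If each
pair $(K_s,\bar G_s-1)$, $s\leq t$, falls under one of these cases, then
\eqref{eq:cltL} holds for every sequence $M(P)$, with
$\sigma_s^2=v_\infty(K_s,\bar G_s)$.
\end{cor}

Case (b) contains Theorems 1 and 2 of \citet{DC}, removes their restrictions on
$M$, and answers their question on geometric ergodicity. One cannot take $r=2$
there, by Theorem~\ref{thm:main}(a) and the counterexample of \citet{Hagg}. Case
(c) allows polynomial rates. If $f$ is bounded and the left side of
\eqref{eq:geo} is $\bigO(n^{-\kappa})$ with $\kappa>1$, then
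$\norm{K_t^nf}_2=\bigO(n^{-\kappa/2})$ and the series converges.

\subsection{The admissible number of chains for unbounded weights}

For unbounded weights, the inherited variance may be infinite for every $P$. The
CLT then survives only if $M$ does not grow too fast. For $t\geq1$,
$q\in[1,\infty)$ and $r\in[2,\infty)$, define
\begin{equation}\label{eq:beta}
\beta=\beta(t,q,r):=\max_{1\leq k\leq t}\ \frac1k
\left\{\frac12-\Big(1-\frac1r\Big)\Big(1-\frac1q\Big)^k\right\}.
\end{equation}

\begin{thm}\label{thm:sharp}
Fix $t,q,r$ as above and a sequence $M(P)$. Consider models such that
$G_s\in L^q(\pi_{s-1})$ for all $s<t$.
\begin{enumerate}
\item[(a)] Under Assumption (S), if $N^\beta=\bigO(P)$, then \eqref{eq:clt}
holds for every $f\in L^r_0(\pi_{t-1})$, with $\sigma^2=v_\infty(K_t,f)$. When
$r>2$, (S) may be replaced by geometric ergodicity of the kernels, provided that
$N^{\beta'}=\bigO(P)$ for some $\beta'>\beta$.
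\item[(b)] If $N^\beta/P$ is unbounded, there is such a model on a countable
space, with $K_s(x,\cdot)=\pi_{s-1}$ for all $s$, and there is
$f\in L^r_0(\pi_{t-1})$, for which $\sqrt N\eta_t^N(f)$ is not tight.
\item[(c)] Let $r=q\geq2$ and require also $G_t\in L^q(\pi_{t-1})$. Under the
conditions of (a), \eqref{eq:cltL} holds for all $s\leq t$, with
$\sigma_s^2=v_\infty(K_s,\bar G_s)$. If $N^\beta/P$ is unbounded, there is a
model as in (b) for which $\sqrt N(\log L_t^N-\log L_t)$ is not tight.
\end{enumerate}
\end{thm}

Formula \eqref{eq:beta} reflects a competition between two effects. An error
made $k$ iterations earlier is damped by a factor $P^{-k}$. However, it is an
average of variables that may have only $r_k$ moments, where
$1-1/r_k=(1-1/r)(1-1/q)^k$. When $r_k<2$, such an average can be of order
$N^{1/r_k-1}$ rather than $N^{-1/2}$.

For $r=2$, the inequality $1-(1-1/q)^k\leq k/q$ gives $\beta=1/(2q)$ for every
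$t$. The exact range is then
\[
M=\bigO(P^{2q-1}).
\]
At the other extreme, if $(1-1/r)(1-1/q)^t\geq1/2$, then $\beta\leq0$ and, under
(S), there is no restriction on $M$.

\section{Practical considerations}
\label{sec:prac}

\subsection{Choice of $M$}

With bounded weights and a regular integrand, the normal approximation requires
only that $P$ be large. This applies to tempering with a bounded likelihood and
to rare-event problems. An example is the logistic regression of \citet{DC},
with the exponents and the Gaussian proposals fixed in advance. The prior is
Gaussian and the log-likelihood has a bounded gradient, so the random walk
kernels are geometrically ergodic \citep{JH}. Corollary~\ref{cor:cases} then
covers the marginal likelihood and all posterior moments.

Under (S), square-integrable weights and integrands allow
$M=\bigO(N^{3/4})$. If nothing is known about the earlier weights ($q=1$), the
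range for a square-integrable integrand is $M=\bigO(N^{1/2})$. By
Theorem~\ref{thm:sharp}(b), better mixing does not enlarge these ranges.

\subsection{Confidence intervals from a single run}

Let $W_t^{m,p}:=G_t(X_t^{m,p})/\{N\eta_t^N(G_t)\}$ and, for $M\geq2$,
\[
\hat s^2:=\frac M{M-1}\sum_{m=1}^M
\Big\{\sum_{p=1}^PW_t^{m,p}\big(\varphi(X_t^{m,p})-\pi_t^N(\varphi)\big)\Big\}^2.
\]
This statistic treats the chains as independent replicates. It has the form of
the genealogical estimators of \citet{CL} and \citet{OD}, with the particles
grouped by chain. Let $\tau_{M-1}$ be the $(1-\alpha/2)$-quantile of Student's
distribution with $M-1$ degrees of freedom.

\begin{prop}\label{prop:ci}
Let $f=\bar G_t(\varphi-\pi_t(\varphi))$ be regular for $K_t$ with variance
$\sigma^2>0$, and let $M(P)\geq2$. Suppose that $R_{t,P}(f)\to0$, or that the
conditions of Theorem~\ref{thm:sharp}(a) hold for $f$. Then
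\[
\Prob\left(|\pi_t^N(\varphi)-\pi_t(\varphi)|\leq\tau_{M-1}\hat s\right)
\to1-\alpha.
\]
\end{prop}

\section{Concluding remarks}

Our results concern a fixed number of iterations, with targets and kernels chosen
in advance. Adaptive choices break the unbiasedness identity on which the proofs
rest, and would need a further argument. For geometrically ergodic kernels
without a spectral gap, Theorem~\ref{thm:sharp} identifies the critical
exponent, but does not settle the boundary case $N^\beta\asymp P$.

\appendix
\section{Proofs}

\subsection{Preliminary lemmas}

Limits are taken as $P\to\infty$ with $M(P)$ arbitrary, unless we refer to the
\emph{fixed-$P$ regime}, in which $P$ is fixed and $M\to\infty$. Uniform
integrability always refers to $P$ large enough. If centred variables converge
in distribution to $\N(0,\sigma^2)$, then the lower limit of their variances is
at least $\sigma^2$, by Fatou's lemma. The variances converge to $\sigma^2$ if
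and only if the squares are uniformly integrable.

Let $Z_t:=L_t^N/L_t$ and $Z_{-1}:=1$. By induction on $t$, the particles of
iteration $t$ almost surely avoid any given $\pi_{t-1}$-null set. We may
therefore evaluate at them functions that are defined almost everywhere. For
$h\in L^1(\pi_{t-1})$, let $\xi_t^m(h):=P^{-1/2}\sum_ph(X_t^{m,p})$. Given
$\F_{t-1}$, these $M$ variables are independent, with a common law
$\Lambda^N_{t,h}$ given by
\[
\Lambda^N_{t,h}(\psi)=\int\pi_{t-1}^N(\mathrm dx)\,\E_x\psi(\xi_P(h)).
\]
We split $\sqrt N\eta_t^N(h)=U_t(h)+B_t(h)$, where
\[
U_t(h):=\frac1{\sqrt M}\sum_{m=1}^M
\big\{\xi_t^m(h)-\E[\xi_t^m(h)\mid\F_{t-1}]\big\},\qquad
B_t(h):=\sqrt N\,\pi_{t-1}^N(A_{t,P}h).
\]

The first lemma transfers stationary bounds to the particle system.

\begin{lem}\label{lem:transfer}
\emph{(i)} For $h\geq0$, we have $\E[Z_{t-1}\eta_t^N(h)]=\pi_{t-1}(h)$ and
$\E[Z_t\pi_t^N(h)]=\pi_t(h)$. If a random variable $T\geq0$ satisfies
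$\E[T\mid\F_{t-1}]\leq\pi_{t-1}^N(h)$, then for all $x>0$,
\begin{equation}\label{eq:transfer}
\Prob(T>x)\leq\Prob(Z_{t-1}<1/2)+2\pi_{t-1}(h)/x.
\end{equation}
\emph{(ii)} In both regimes, $Z_t\to1$, $\eta_t^N(h)\to\pi_{t-1}(h)$ and
$\pi_t^N(\varphi)\to\pi_t(\varphi)$ in probability, for all
$h\in L^1(\pi_{t-1})$ and $\varphi\in L^1(\pi_t)$.
\end{lem}

\begin{proof}
(i) We have $\E[\eta_t^N(h)\mid\F_{t-1}]=\pi_{t-1}^N(A_{t,P}h)$ and
\begin{equation}\label{eq:Z}
Z_t\pi_t^N(h)=Z_{t-1}\eta_t^N(\bar G_th).
\end{equation}
Since $\pi_{t-1}A_{t,P}=\pi_{t-1}$, the two identities follow by induction.
Markov's inequality for $Z_{t-1}T$ gives \eqref{eq:transfer}.

(ii) We argue by induction, the claims on $Z_{-1}$ and $\pi_{-1}^N$ being
trivial. It is enough to treat $\eta_t^N(h)$, because the choices $h=\bar G_t$
and $h=\bar G_t\varphi$ give the other two claims.

Under (E), bounded $K_t$-invariant functions are almost everywhere constant, so
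the stationary chain is ergodic. When $P\to\infty$, the $L^1$ ergodic theorem
and \eqref{eq:transfer} give
\begin{equation}\label{eq:lln}
\frac1M\sum_{m=1}^M\Big|\frac1P\sum_{p=1}^Ph(X_t^{m,p})-\pi_{t-1}(h)\Big|\to0
\quad\text{in probability}.
\end{equation}
In the fixed-$P$ regime, first let $h$ be bounded. The conditional mean of
$\eta_t^N(h)$ tends to $\pi_{t-1}(h)$ by the induction hypothesis, and its
conditional variance is at most $\norm h_\infty^2/M$. For integrable $h$,
approximate it in $L^1$ by a bounded $h'$, and apply \eqref{eq:transfer} to
$T=\eta_t^N(|h-h'|)$.
\end{proof}

The inequality of \citet{vBE} states that martingale differences $D_i$ satisfy
$\E|\sum_iD_i|^a\leq2\sum_i\E|D_i|^a$ for $1\leq a\leq2$. It gives
\[
\E[|U_s(h)|^a\mid\F_{s-1}]\leq8M^{1-a/2}\,\E[|\xi_s^1(h)|^a\mid\F_{s-1}].
\]
By \eqref{eq:transfer}, it follows that
\begin{equation}\label{eq:mom}
\Prob(|U_s(h)|>x)\leq\Prob(Z_{s-1}<1/2)+16\,x^{-a}M^{1-a/2}\,\E|\xi_P(h)|^a,
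\end{equation}
where $\xi_P$ refers to the stationary chain with kernel $K_s$. The first term
on the right tends to zero and does not depend on $h$. We may thus apply
\eqref{eq:transfer} and \eqref{eq:mom} to functions that vary with $P$.

The second lemma shows that a long chain forgets its starting point.

\begin{lem}\label{lem:forget}
Let $f\in L^1_0(\pi_{t-1})$, and let $\xi_P=\xi_P(f)$ refer to $K_t$.

\emph{(i)} For bounded Lipschitz $\psi$, the function $h_P(x):=\E_x\psi(\xi_P)$
satisfies $\norm{h_P-\E\psi(\xi_P)}_a\to0$ for $a=1,2$. Moreover,
\begin{equation}\label{eq:forget}
\Lambda^N_{t,f}(\psi)-\E\psi(\xi_P)\to0\quad\text{in probability}.
\end{equation}

\emph{(ii)} If $a\in\{1,2\}$ and the variables $|\xi_P|^a$ are uniformly
integrable, then $\sqrt P\,\norm{A_{t,P}f}_a\to0$.
\end{lem}

\begin{proof}
(i) We may assume that $\psi$ is real, $1$-Lipschitz and bounded by $1$.
Shifting the chain by one step changes $\xi_P$ by
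$\{f(Y_{P+1})-f(Y_1)\}/\sqrt P$, so
$\norm{K_th_P-h_P}_1\leq2\norm f_1/\sqrt P$. Since $K_t$ is a contraction of
$L^1$, for every $n$,
\[
\norm{h_P-\pi_{t-1}(h_P)}_1\leq\norm{h_P-A_{t,n}h_P}_1+\delta_t(n)
\leq\frac{2n\norm f_1}{\sqrt P}+\delta_t(n).
\]
Let $P\to\infty$ and then $n\to\infty$. Convergence in $L^2$ follows by
boundedness, and \eqref{eq:forget} follows from \eqref{eq:transfer}.

(ii) Let $\psi_c(y):=\max(-c,\min(y,c))$. Since
$\sqrt PA_{t,P}f(x)=\E_x\xi_P$ and $\E\xi_P=0$,
\[
\sqrt P\,\norm{A_{t,P}f}_a\leq
\norm{\E_{\,\cdot}\,\psi_c(\xi_P)-\E\psi_c(\xi_P)}_a
+2\big(\E|\xi_P-\psi_c(\xi_P)|^a\big)^{1/a}.
\]
Let $P\to\infty$, using (i), and then $c\to\infty$.
\end{proof}

The third lemma describes the error created at the current iteration. We write
$\mathcal W_2$ for the quadratic Wasserstein distance on $\R$. Convergence in
$\mathcal W_2$ is equivalent to weak convergence together with convergence of
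second moments \citep[Lemma 8.3]{BF}.

\begin{lem}\label{lem:cond}
Let $u\neq0$. The following limits hold in probability.

\emph{(i)} If $f$ is regular for $K_t$ with variance $\sigma^2$, then
\[
\mathcal W_2\big(\Lambda^N_{t,f},\N(0,\sigma^2)\big)\to0,\qquad
\E[e^{iuU_t(f)}\mid\F_{t-1}]\to e^{-u^2\sigma^2/2}.
\]

\emph{(ii)} In the fixed-$P$ regime, for every $f\in L^1(\pi_{t-1})$, we have
$\E[e^{iuU_t(f)}\mid\F_{t-1}]\to e^{-u^2v_P(K_t,f)/2}$, where $e^{-\infty}=0$.
\end{lem}

\begin{proof}
Write $\Lambda^N=\Lambda^N_{t,f}$. Let $\Lambda$ be $\N(0,\sigma^2)$ in case
(i), and the law of $\xi_P(f)$ in case (ii). For bounded Lipschitz $\psi$, we
have $\Lambda^N(\psi)\to\Lambda(\psi)$ in probability, by \eqref{eq:forget} in
case (i) and by Lemma~\ref{lem:transfer}(ii) in case (ii). A countable family of
such functions determines weak convergence. Hence every subsequence has a further
subsequence along which $\Lambda^N\to\Lambda$ weakly, almost surely.

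Suppose first that $\Lambda$ has finite variance. Then the second moment of
$\Lambda^N$ converges in probability to that of $\Lambda$. In case (ii), this is
Lemma~\ref{lem:transfer}(ii) for the function $x\mapsto\E_x\xi_P(f)^2$. In case
(i), write $y^2=\min(y^2,c)+(y^2-c)_+$. The first term is bounded and Lipschitz.
The second is controlled by \eqref{eq:transfer}, because uniform integrability
gives $\limsup_P\E(\xi_P(f)^2-c)_+\to0$ as $c\to\infty$. Therefore
$\mathcal W_2(\Lambda^N,\Lambda)\to0$ in probability.

Given $\F_{t-1}$, let $(\xi^m,\zeta^m)$, $m\leq M$, be independent copies of the
optimal (quantile) coupling of $\Lambda^N$ and $\Lambda$. The conditional
variance of $M^{-1/2}\sum_m(\xi^m-\zeta^m)$ is at most
$\mathcal W_2(\Lambda^N,\Lambda)^2$, whatever the value of $M$. With
$S:=M^{-1/2}\sum_m(\zeta^m-\E\zeta^m)$, we obtain
\[
\big|\E[e^{iuU_t(f)}\mid\F_{t-1}]-\E e^{iuS}\big|
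\leq|u|\,\mathcal W_2(\Lambda^N,\Lambda).
\]
In case (i), $S$ has exactly the law $\N(0,\sigma^2)$. In case (ii), the
classical CLT applies to $S$.

There remains case (ii) with infinite variance. Let $\chi:\R^2\to[0,1]$ be
continuous with compact support. Since $1-\cos y\geq y^2/3$ for $|y|\leq1$, for
$M$ large enough we have
\begin{align*}
\big|\E[e^{iuU_t(f)}\mid\F_{t-1}]\big|^2
&=\Big\{\iint\cos\frac{u(y-y')}{\sqrt M}\,
\Lambda^N(\mathrm dy)\Lambda^N(\mathrm dy')\Big\}^M\\
&\leq\exp\Big\{-\frac{u^2}3\iint(y-y')^2\chi(y,y')\,
\Lambda^N(\mathrm dy)\Lambda^N(\mathrm dy')\Big\}.
\end{align*}
The last integral converges in probability to the same integral for $\Lambda$,
which can be made arbitrarily large by the choice of $\chi$.
\end{proof}

We now decompose the total error. For $f\in L^1(\pi_{t-1})$, the functions
\eqref{eq:back} satisfy $\pi_{s-1}(f_{s,P})=\pi_{t-1}(f)$. By \eqref{eq:Z},
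\[
Z_{s-1}\pi_{s-1}^N(A_{s,P}f_{s,P})=Z_{s-2}\eta_{s-1}^N(f_{s-1,P}),\qquad s\geq1.
\]
For $s=0$, the left side equals $\pi_{t-1}(f)$. Hence the following sum
telescopes:
\begin{equation}\label{eq:tele}
\Delta_t(f):=\sqrt N\big\{Z_{t-1}\eta_t^N(f)-\pi_{t-1}(f)\big\}
=\sum_{s=0}^tZ_{s-1}U_s(f_{s,P}).
\end{equation}
For centred $f$, this reads
\begin{equation}\label{eq:B}
Z_{t-1}B_t(f)=\sum_{s<t}Z_{s-1}U_s(f_{s,P}).
\end{equation}
The functions $f_{s,P}$ are then centred as well, so \eqref{eq:mom} with $a=2$
shows that
\begin{equation}\label{eq:RB}
R_{t,P}(f)\to0\quad\text{implies}\quad B_t(f)\to0\text{ in probability}.
\end{equation}

The last lemma yields the necessary conditions.

\begin{lem}\label{lem:nec}
Let $f\in L^1(\pi_{t-1})$. If $\Delta_t(f)\cvd\N(0,\sigma^2)$ for every sequence
$M(P)$, then $V_P:=\sum_{s=0}^tv_P(K_s,f_{s,P})\to\sigma^2$.
\end{lem}

\begin{proof}
We first show that, in the fixed-$P$ regime,
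\begin{equation}\label{eq:fixed}
\E\exp\{-\Delta_t(f)^2/2\}\to(1+V_P)^{-1/2},
\end{equation}
where the limit is $0$ if $V_P=\infty$. Write $U_s=U_s(f_{s,P})$. If
$V_P<\infty$, Lemma~\ref{lem:cond}(ii) and successive conditioning show that
$U_0,\ldots,U_t$ converge jointly to independent Gaussian variables. Since
$Z_s\to1$, \eqref{eq:tele} gives $\Delta_t(f)\cvd\N(0,V_P)$, and
\eqref{eq:fixed} follows.

If $V_P=\infty$, let $s$ be the last index with $v_P(K_s,f_{s,P})=\infty$. The
terms of \eqref{eq:tele} with larger index are tight. On $\{Z_{s-1}>0\}$, the
other terms add up to $Z_{s-1}(U_s+D)$, for some $\F_{s-1}$-measurable variable
$D$. By Lemma~\ref{lem:cond}(ii), $\E e^{iu(U_s+D)}\to0$ for all $u\neq0$.
Integrating in $u$ against the standard Gaussian density gives
$\E e^{-(U_s+D)^2/2}\to0$. Thus $|\Delta_t(f)|\to\infty$ in probability, which
proves \eqref{eq:fixed}.

For each $P$, choose $M(P)$ so large that the two sides of \eqref{eq:fixed}
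differ by at most $1/P$. Along this sequence the left side tends to
$(1+\sigma^2)^{-1/2}$, by hypothesis. Hence $V_P\to\sigma^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

(a) For fixed $M$, apply \eqref{eq:forget} to $\psi(y)=e^{iuy/\sqrt M}$. This
gives
\[
\E e^{iu\sqrt N\eta_t^N(f)}=\E\big[\Lambda^N_{t,f}(\psi)^M\big]
=\big\{\E e^{iu\xi_P(f)/\sqrt M}\big\}^M+o(1).
\]
The case $M=1$ proves necessity. Sufficiency follows for constant sequences, and
then for bounded ones, since these take finitely many values.

(b) If $f$ is regular and $R_{t,P}(f)\to0$, then \eqref{eq:clt} follows from
Lemma~\ref{lem:cond}(i) and \eqref{eq:RB}. Conversely, suppose that
\eqref{eq:clt} holds for every sequence. By (a), $\xi_P(f)\cvd\N(0,\sigma^2)$,
so $\liminf_Pv_P(K_t,f)\geq\sigma^2$. Since
$\Delta_t(f)=Z_{t-1}\sqrt N\eta_t^N(f)$, Lemma~\ref{lem:nec} gives
\[
v_P(K_t,f)+R_{t,P}(f)\to\sigma^2.
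\]
Therefore $v_P(K_t,f)\to\sigma^2$ and $R_{t,P}(f)\to0$.

(c) The operators $A_{s,P}$ are contractions of $L^2(\pi_{s-1})$, and
\[
\pi_{s-1}(\bar G_s^2h^2)\leq\norm{\bar G_s}_\infty\,\pi_s(h^2),\qquad
v_P(K_s,h)\leq P\,\pi_{s-1}(h^2).
\]
It follows that
\[
R_{t,P}(f)\leq P\,\norm{A_{t,P}f}_2^2\,
\sum_{s=0}^{t-1}\prod_{k=s}^{t-1}\norm{\bar G_k}_\infty.
\]
If $f$ is regular, the variables $\xi_P(f)^2$ are uniformly integrable, and the
right side tends to zero by Lemma~\ref{lem:forget}(ii). \qed

\subsection{Proof of Theorem~\ref{thm:norm}}
\label{sub:proofnorm}

Write $e_s:=\bar G_s-1$. The last assertion of the theorem follows from
Theorem~\ref{thm:main}(c).

\emph{Sufficiency.} We use only that each $e_s$ is regular and that
$B_s(e_s)\to0$ in probability; the latter holds by \eqref{eq:RB}. By
Lemma~\ref{lem:cond}(i) and successive conditioning, the variables
$\sqrt N\eta_s^N(e_s)$, $s\leq t$, converge jointly to independent
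$\N(0,\sigma_s^2)$ variables. Since
$\log Z_s=\sum_{k\leq s}\log\{1+\eta_k^N(e_k)\}$, the delta method gives
\eqref{eq:cltL}.

\emph{Necessity.} Assume (i). By induction on $t$, we may suppose that the
conditions in (ii) hold for all $s<t$.

First take $M=1$. The difference
\[
\sqrt N\log Z_t-\sqrt N\log Z_{t-1}=\sqrt P\log\{1+P^{-1/2}\xi_t^1(e_t)\}
\]
is tight, so it equals $\xi_t^1(e_t)$ up to a term that tends to zero in
probability. Conditioning on $\F_{t-1}$ and using \eqref{eq:forget}, we get
\[
\E e^{iu\sqrt N\log Z_t}=\E e^{iu\sqrt N\log Z_{t-1}}\;\E e^{iu\xi_P(e_t)}+o(1).
\]
Hence $\xi_P(e_t)\cvd\N(0,\sigma_t^2)$.

Next let $f=\bar G_t$, so that $\Delta_t(f)=\sqrt N(Z_t-1)$. By (i), the delta
method and Lemma~\ref{lem:nec},
\begin{equation}\label{eq:sumvar}
\sum_{s=0}^tv_P(K_s,f_{s,P})\to\sum_{s=0}^t\sigma_s^2.
\end{equation}
Let $e^{(k)}_{s,P}$, $s\leq k$, be the centred functions obtained by starting
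the recursion \eqref{eq:back} from $e_k$ at time $k$. Backward induction on $s$
gives
\begin{equation}\label{eq:expand}
f_{s,P}-1=e_s+\sum_{k=s+1}^te^{(k)}_{s,P}.
\end{equation}
For $s<k<t$, the induction hypothesis says that $\xi_P(e^{(k)}_{s,P})\to0$ in
$L^2$, where $\xi_P$ refers to $K_s$. For $s<k=t$, the recursion does not
increase $L^1$ norms, so
\[
\E|\xi_P(e^{(t)}_{s,P})|\leq\sqrt P\,\norm{e^{(t)}_{s,P}}_{L^1(\pi_{s-1})}
\leq\sqrt P\,\norm{A_{t,P}e_t}_{L^1(\pi_{t-1})}.
\]
By \eqref{eq:sumvar}, $\xi_P(e_t)$ is bounded in $L^2$ for large $P$. The right
side therefore tends to zero, by Lemma~\ref{lem:forget}(ii) with $a=1$.

It follows that $\xi_P(f_{s,P}-1)\cvd\N(0,\sigma_s^2)$ for every $s\leq t$.
Fatou's lemma and \eqref{eq:sumvar} then force $v_P(K_s,f_{s,P})\to\sigma_s^2$
for every $s$. For $s=t$, this proves that $e_t$ is regular. For $s<t$, it shows
that the squares of $\xi_P(f_{s,P}-1)$ are uniformly integrable. By
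\eqref{eq:expand} and the induction hypothesis, so are the squares of
$\xi_P(e^{(t)}_{s,P})$. These variables tend to zero in probability, hence in
$L^2$. This says that $R_{t,P}(e_t)\to0$. \qed

\subsection{Proof of Corollary~\ref{cor:cases}}

We use two known results for a stationary ergodic chain and $f\in L^2_0(\pi)$.
If the chain is reversible and $v_\infty(K,f)<\infty$, then
$\xi_P(f)\cvd\N(0,v_\infty(K,f))$ \citep{KV}. If the series in (c) converges,
then $v_\infty(K,f)$ exists and is finite, and the same CLT holds \citep{MW}. In
both cases $f$ is regular.

For (b), let $\Pi h:=\pi(h)$. The operator $K^n-\Pi$ has norm at most $C\rho^n$
from $L^\infty$ to $L^1$, and norm at most $2$ on every $L^p$. Given
$1\leq b<a<\infty$, apply the Riesz--Thorin theorem with weight
$\lambda=1/b-1/a$ on the first bound and with $p=a(1-\lambda)\geq1$. We obtain
\begin{equation}\label{eq:interp}
\norm{K^nh}_b\leq C'\rho^{\lambda n}\norm h_a,\qquad h\in L^a_0(\pi).
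\end{equation}
Taking $b=2$ shows that (b) is a special case of (c).

Sufficiency now follows from Theorems~\ref{thm:main} and~\ref{thm:norm}. For
necessity, Theorem~\ref{thm:main} shows that $f$ is regular, so
$v_\infty(K_t,f)<\infty$. Moreover,
$f(Y_{P+1})=\sqrt{P+1}\,\xi_{P+1}(f)-\sqrt P\,\xi_P(f)$ is square-integrable for
large $P$, so $f\in L^2$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $\theta:=1-1/q$ and $c:=1-1/r$, and define $r_k$ by $1-1/r_k=c\theta^k$,
with the convention $\theta^0=1$. Then $r_0=r$, and $1/r_k-1/2\leq k\beta$ for
$1\leq k\leq t$.

\medskip\noindent\emph{Part (a).}
Let $H_s:=\sum_{n\geq0}K_s^n$, acting on centred functions. Under (S),
interpolation with $L^1$ or $L^\infty$ shows that $K_s^n$ decays geometrically
on $L^a_0$ for each $1<a<\infty$. Hence $PA_{s,P}\to H_s$ in operator norm on
$L^a_0$. Under geometric ergodicity, \eqref{eq:interp} gives the same
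convergence from $L^a_0$ to $L^b_0$ for $b<a$.

In both settings $\norm{K_t^nf}_2$ decays geometrically, so $f$ is regular by
the result of \citet{MW} quoted above. By Lemma~\ref{lem:cond}(i), it remains to
show that $B_t(f)\to0$ in probability.

If $q=1$, then $\beta=1/2$ and $M=\bigO(P)$. We have
\[
B_t(f)=\sqrt{M/P}\;\pi_{t-1}^N(PA_{t,P}f),
\]
and $PA_{t,P}f\to H_tf$ in $L^1_0(\pi_{t-1})$. By \eqref{eq:transfer} and
Lemma~\ref{lem:transfer}(ii), $\pi_{t-1}^N(PA_{t,P}f)\to0$ in probability, as
required.

Now let $q>1$, so that $r_k>1$ for all $k$. By \eqref{eq:B}, it suffices to fix
$1\leq k\leq t$, put $s=t-k$ and $h_P:=P^kf_{s,P}$, and prove that
$P^{-k}U_s(h_P)\to0$ in probability. We need two estimates.

First, for $j<t$, H\"older's inequality applied to
$\bar G_jh=\bar G_j^{1-1/a}\cdot\bar G_j^{1/a}h$ gives
\begin{equation}\label{eq:holder}
\norm{\bar G_jh}_{L^{a'}(\pi_{j-1})}\leq
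\norm{\bar G_j}_{L^q(\pi_{j-1})}^{1-1/a}\norm h_{L^a(\pi_j)},
\qquad 1-\frac1{a'}=\theta\Big(1-\frac1a\Big).
\end{equation}

Second, let $h$ be centred, with $\hat h:=H_sh\in L^a$ and $1<a\leq2$. Since
$h=\hat h-K_s\hat h$, we have the usual martingale decomposition
\[
\sum_{p=1}^Ph(Y_p)=\sum_{p=1}^P\{\hat h(Y_{p+1})-K_s\hat h(Y_p)\}
+\hat h(Y_1)-\hat h(Y_{P+1}).
\]
The von Bahr--Esseen inequality gives
$\E|\xi_P(h)|^a\leq CP^{1-a/2}\norm{\hat h}_a^a$. Then \eqref{eq:mom} yields
\begin{equation}\label{eq:mom2}
\Prob\big(P^{-k}|U_s(h)|>x\big)\leq o(1)
+Cx^{-a}\big(N^{1/a-1/2}P^{-k}\,\norm{H_sh}_a\big)^a,
\end{equation}
where $C$ and the $o(1)$ term do not depend on $h$.

Assume (S). Applying \eqref{eq:holder} and the convergence $PA_{j,P}\to H_j$ at
each of the $k$ steps of \eqref{eq:back}, we see that $h_P$ converges in
$L_0^{r_k}(\pi_{s-1})$ to some function $h$. If $r_k\geq2$, then \eqref{eq:mom2}
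with $a=2$ concludes the proof. If $r_k<2$, choose a bounded centred $h'$ with
$\norm{h-h'}_{r_k}\leq\varepsilon$. The case $a=2$ gives $P^{-k}U_s(h')\to0$ in
probability. Since $N^{1/r_k-1/2}P^{-k}\leq(N^\beta/P)^k$ is bounded, the case
$a=r_k$ gives
\[
\limsup_P\Prob\big(P^{-k}|U_s(h_P-h')|>x\big)\leq C(\varepsilon/x)^{r_k}.
\]
As $U_s$ is linear and $\varepsilon$ is arbitrary, $P^{-k}U_s(h_P)\to0$ in
probability.

Assume instead geometric ergodicity. Each application of $PA_{j,P}$ or $H_s$ now
costs an arbitrarily small amount of integrability, and the map $a\mapsto a'$ in
\eqref{eq:holder} is continuous. Hence $H_sh_P$ is bounded in $L^a$ for every
$a<r_k$. If $r_k>2$, take $a=2$ in \eqref{eq:mom2}. Otherwise take
$a\in(1,r_k)$ with $1/a-1/2<k\beta'$. In both cases
$N^{1/a-1/2}P^{-k}\to0$, which completes the proof of (a).

\medskip\noindent\emph{Part (b).}
We build a model with rare states that the particles miss, although the later
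targets give them enough mass to shift the estimate.

The hypothesis implies $\beta>0$. Let $k$ attain the maximum in \eqref{eq:beta},
and let $s_0:=t-k$. Choose $P_j\uparrow\infty$ such that $N_j:=M(P_j)P_j$
satisfies
\begin{equation}\label{eq:subseq}
P_jN_j^{-\beta}\leq4^{-j},\qquad j\geq1.
\end{equation}
On $\mathcal X=\{0,1,2,\ldots\}$, define probability measures
$\mu_0,\ldots,\mu_k$ by
\[
\mu_i(j):=2^{-j-1}N_j^{-\theta^i},\qquad j\geq1,
\]
with the remaining mass, which is at least $1/2$, placed at $0$. Let
$\pi_{s-1}:=\mu_0$ for $s\leq s_0$, and $\pi_{s_0+i-1}:=\mu_i$ for
$1\leq i\leq k$. Let $G_s:=\pi_s/\pi_{s-1}$ for $s<t$, let $G_t:=1$, and let
$K_s(x,\cdot):=\pi_{s-1}$. The weights belong to $L^q$, because $q\theta=q-1$
implies
\[
\sum_{j\geq1}\mu_{i+1}(j)^q\mu_i(j)^{1-q}=\sum_{j\geq1}2^{-j-1}<\infty.
\]

Define
\[
u_{i,j}:=\frac{\mathbf 1_{\{j\}}}{\mu_i(j)}-\frac{\mathbf 1_{\{0\}}}{\mu_i(0)},
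\qquad f^j:=P_j^kN_j^{-1/2}u_{k,j}\in L^r_0(\mu_k).
\]
Since $\mu_k(j)\leq\mu_k(0)$, we have
$\norm{u_{k,j}}_r\leq2\mu_k(j)^{-c}\leq2^{j+2}N_j^{c\theta^k}$. Using
$k\beta=1/2-c\theta^k$ and \eqref{eq:subseq}, we obtain
\begin{equation}\label{eq:small}
\norm{f^j}_r\leq2^{j+2}(P_jN_j^{-\beta})^k\to0.
\end{equation}
Let $T_jf$ denote $\sqrt N\eta_t^N(f)$ for the algorithm run with $P=P_j$. We
claim that
\begin{equation}\label{eq:minusone}
T_jf^j\to-1\quad\text{in probability}.
\end{equation}

Write $P=P_j$ and $N=N_j$. For these kernels, $A_{s,P}h=h/P$ whenever $h$ is
centred. The recursion \eqref{eq:back} therefore gives
$f^j_{s_0+i,P}=P^iN^{-1/2}u_{i,j}$ for $0\leq i\leq k$. The sequence
$(1-\theta^i)/i$ is non-increasing and $2c\geq1$, so for $1\leq i\leq k$,
\[
\frac{1-\theta^i}i\geq\frac{1-2c\theta^k}k=2\beta.
\]
Consequently, for $1\leq i\leq k$,
\[
v_P(K_{s_0+i},f^j_{s_0+i,P})\leq\frac{2P^{2i}}{N\mu_i(j)}
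=2^{j+2}P^{2i}N^{-(1-\theta^i)}\leq2^{j+2}(PN^{-\beta})^{2i}\to0.
\]
By \eqref{eq:mom}, the terms of \eqref{eq:tele} with $s>s_0$ tend to zero in
probability. Since $Z_{s_0-1}=1$, the other terms add up to
$\Delta_{s_0}(f^j_{s_0,P})=\eta_{s_0}^N(u_{0,j})$. By
Lemma~\ref{lem:transfer}(i), the expected number of particles in state $j$ at
time $s_0$ is $N\mu_0(j)=2^{-j-1}$. With probability tending to one, there is
thus no such particle. By Lemma~\ref{lem:transfer}(ii),
$\eta_{s_0}^N(\{0\})\to\mu_0(0)$. Hence $\Delta_t(f^j)\to-1$ in probability, and
\eqref{eq:minusone} follows because $Z_{t-1}\to1$.

To obtain a single function, we use the uniform boundedness argument. Suppose
that $(T_jf)_j$ is tight for every $f\in L^r_0(\mu_k)$. Then the sets
\[
F_n:=\Big\{f\in L^r_0(\mu_k):\ \sup_j\Prob(|T_jf|>n)\leq1/4\Big\}
\]
cover this Banach space. They are closed, by Fatou's lemma and because
convergence in $L^r(\mu_k)$ implies pointwise convergence. By Baire's theorem,
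some $F_n$ contains a closed ball of radius $\varepsilon>0$. Taking differences,
we get $\Prob(|T_jf|>2n)\leq1/2$ for all $j$ whenever
$\norm f_r\leq\varepsilon$. By \eqref{eq:small} and \eqref{eq:minusone}, this
fails for $f=\varepsilon f^j/\norm{f^j}_r$ and $j$ large. This contradiction
proves (b).

\medskip\noindent\emph{Part (c).}
The exponent $\beta(s,q,q)$ is non-decreasing in $s$. The proof of (a) thus
shows that $e_s=\bar G_s-1$ is regular and that $B_s(e_s)\to0$ in probability,
for $1\leq s\leq t$. For $s=0$, regularity is the classical CLT, and
$B_0(e_0)=0$. The sufficiency argument of Section~\ref{sub:proofnorm} then gives
\eqref{eq:cltL}.

For the converse, take the model and the function $f$ given by (b), with $r=q$.
The particles of iteration $t$ do not depend on $G_t$, and
$f=(1+f_+)-(1+f_-)$. For one of the two choices $G_t=1+f_\pm$, the sequence
$\sqrt N\{\eta_t^N(\bar G_t)-1\}$ is therefore not tight. Nor is
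\[
\sqrt N\log\eta_t^N(\bar G_t)=\sqrt N\log Z_t-\sqrt N\log Z_{t-1}.
\]
Hence $\sqrt N\log Z_t$ fails to be tight, either for this choice of $G_t$ or
for $G_t=1$. \qed

\subsection{Proof of Proposition~\ref{prop:ci}}

Let $\xi^m:=\xi_t^m(f)$ and $w^m:=P^{-1}\sum_p\bar G_t(X_t^{m,p})$, and let
$\bar\xi$ and $\bar w$ be their averages over $m$. Direct substitution gives
\[
\frac{\pi_t^N(\varphi)-\pi_t(\varphi)}{\hat s}
=\frac{\sqrt M\,\bar\xi}
{\big\{(M-1)^{-1}\sum_m(\xi^m-\bar\xi w^m/\bar w)^2\big\}^{1/2}}.
\]
By passing to subsequences, we may assume that $M$ is constant or tends to
infinity.

If $M$ is constant, Lemma~\ref{lem:cond}(i) shows that $\xi^1,\ldots,\xi^M$
converge jointly to independent $\N(0,\sigma^2)$ variables. By \eqref{eq:lln},
each $w^m$ tends to $1$ in probability. The ratio therefore converges to
Student's distribution with $M-1$ degrees of freedom.

If $M\to\infty$, the numerator equals $\sqrt N\eta_t^N(f)$, and converges to
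$\N(0,\sigma^2)$ by Theorem~\ref{thm:main}(b) or Theorem~\ref{thm:sharp}(a). In
the coupling of Lemma~\ref{lem:cond}, $M^{-1}\sum_m(\xi^m-\zeta^m)^2$ has
conditional mean $\mathcal W_2(\Lambda^N,\Lambda)^2$, which tends to zero in
probability. Hence $M^{-1}\sum_m(\xi^m)^2\to\sigma^2$ in probability. Finally,
\[
\frac1M\sum_m(\bar\xi w^m)^2\leq
M\bar\xi^2\Big\{\frac2M+2\Big(\frac1M\sum_m|w^m-1|\Big)^2\Big\},
\]
which tends to zero in probability by \eqref{eq:lln}. Since $\bar w\to1$, the
denominator tends to $\sigma$ and the ratio converges to $\N(0,1)$. The quantile
$\tau_{M-1}$ converges to the corresponding Gaussian quantile, and the result
follows. \qed

\end{document}
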